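\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}
\allowdisplaybreaks

\begin{document}
\title{Converse Theorems for Secret-Key Agreement with Channel State Information at the Transmitter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender that knows the state sequence of a finite memoryless wiretap channel noncausally wants to share a secret key with the receiver, without public discussion. Khisti, Diggavi and Wornell showed that the rate $\max[I(U;Y)-I(U;Z)]$, subject to $I(U;Y)\ge I(U;S)$, is achievable. Their upper bound has no counterpart of this constraint. We prove a single-letter upper bound, valid for every finite channel, in which the constraint appears with one correction term. It never exceeds the earlier upper bound. When the receiver is strictly less noisy than the eavesdropper, it is strictly smaller unless the earlier bounds already meet. With a second bound for degraded channels, we show that the rate above is the capacity in three cases: the eavesdropper's output depends only on the state; the receiver sees the eavesdropper's output and a randomly erased function of input and state; or the eavesdropper is sufficiently weak relative to a positive main channel on which the constraint is binding. For binary dirty paper with a uniform state and a Hamming constraint we find the capacity in closed form, for erasure noise and for binary symmetric noise with crossover probability at least $1/5$ at the receiver.
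\end{abstract}

\section{Introduction}
The study of secret keys drawn from noisy observations goes back to \cite{maurer,ac}. Khisti, Diggavi and Wornell \cite{kdw} considered a wiretap channel \cite{ck} whose state $S$ is known to the sender in advance, as in \cite{gp}, with no public discussion. Their main theorem is the achievability of
\begin{equation}\label{eq:lb}
R^-=\max_{I(U;Y)\ge I(U;S)}\ I(U;Y)-I(U;Z),
\end{equation}
where $Y$ and $Z$ are the outputs of the receiver and the eavesdropper. The constraint says that the receiver can decode a codebook large enough to cover the state. Their upper bound $R^+$ treats the state as part of the input, and so ignores the cost of covering it.

Later work has mostly concerned achievability. Prabhakaran, Eswaran and Ramchandran \cite{per} traded key rate against message rate. Zibaeenejad \cite{zib} added a public link; see \cite[Remark 8]{bunin} for a correction. Bunin et al.\ \cite{bunin}, building on \cite{gcp}, gave a two-layer scheme that contains \eqref{eq:lb}, and showed it optimal for a less noisy eavesdropper when the terminals share an independent key.

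Other converses are known when the covering constraint is inactive or separates from the channel. It is inactive when $Y$ is a function of the input and the state \cite{elhalabi}. It is also inactive when the receiver knows the state; that case is treated in \cite{kdw} and by Han and Sasaki \cite{hs}, who point out a gap in the earlier converse and use a second auxiliary variable. The constraint separates when the state is a source independent of the channel. There the capacity is known under degradedness or less-noisy conditions \cite{kdw2,per,bassi}. The outer bound of Bassi, Piantanida and Shamai \cite{bassi} for that model contains a rate constraint, and it is the closest earlier converse to ours. We know of no published upper bound that retains the constraint for a general state-dependent channel.

In this paper we give such a bound for every finite channel, and use it to prove converses to \eqref{eq:lb}. The difficulty is that the converses of \cite{ck} and \cite{gp} produce different auxiliary variables, while \eqref{eq:lb} needs one variable for both the rate and the constraint. We interpolate between the two by erasing state symbols at random, and show that some erasure probability serves both purposes. For degraded channels we give a second bound, based on the auxiliary-receiver method of Gohari and Nair \cite{gn}.

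The two bounds show that $R^-$ is the capacity for the three classes of channels in Theorem~\ref{thm:cap}, and for the binary dirty-paper channels in Theorem~\ref{thm:bin}. On the binary channels $R^+$ can exceed the capacity by an arbitrarily large factor. We do not determine the capacity of a general channel.

\section{Problem Statement}

\subsection{Channel Model}
All alphabets are finite and logarithms are natural; $h$ is the binary entropy function. The states $S_1,\dots,S_n$ are i.i.d.\ with law $p_S$, and $p_S(s)>0$ for every $s$. The channel $p(y,z|x,s)$ is memoryless. We allow a cost function $b(x,s)$ and a budget $\Gamma\ge E[\min_x b(x,S)]$. The model of \cite{kdw} is the case $b\equiv0$.

Let $\eta$ be the smallest constant such that
\begin{equation}\label{eq:eta}
I(U;Z)\le\eta\, I(U;Y)
\end{equation}
for every law of $(U,X,S)$ with $U\to(X,S)\to(Y,Z)$, and let $\eta=\infty$ if there is none. The law of $S$ is unrestricted here, so \eqref{eq:eta} also holds conditionally. The receiver is \emph{less noisy} than the eavesdropper \cite{km} if $\eta\le1$, and \emph{strictly less noisy} if $\eta<1$. We use the same term for any two channels with input $(x,s)$. The channel is \emph{degraded} if $p(z|x,s)=\sum_y p(y|x,s)p(z|y)$ for some $p(z|y)$.

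\subsection{Secret-Key Capacity}
From $S^n$ and private randomness the sender produces an input $X^n$ and a key $K$, whose alphabet has size $e^{O(n)}$. The receiver computes $\hat K$ from $Y^n$. A rate $R$ is achievable if there are codes and a sequence $\eps_n\to0$ with
\begin{gather*}
\Pr(K\ne\hat K)\le\eps_n,\qquad \tfrac1nH(K)\ge R-\eps_n,\\
\tfrac1nI(K;Z^n)\le\eps_n,\qquad \tfrac1n\textstyle\sum_iE\,b(X_i,S_i)\le\Gamma+\eps_n.
\end{gather*}
The capacity $C$ is the largest achievable rate. It depends on the channel only through $p(y|x,s)$ and $p(z|x,s)$.

\subsection{Known Bounds}
A pair $(U,X)$ is \emph{admissible} if $U$ is finite-valued, $S\sim p_S$, $U\to(X,S)\to(Y,Z)$ and $E\,b(X,S)\le\Gamma$. The maximum in \eqref{eq:lb} is over admissible pairs. Let
\begin{equation}
R^+=\min\,\max_{p(x|s):\,Eb\le\Gamma} I(X,S;Y|Z),
\end{equation}
where the minimum is over channels with the given two marginals.

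\begin{prop}[{\cite[Theorems 1 and 2]{kdw}}]\label{prop:known}
$R^-\le C\le R^+$.
\end{prop}

Only the lower bound is used below. It is also the one-layer case of \cite[Theorem 1]{bunin}. Both references state it without a cost, but their codes make $(S^n,X^n)$ jointly typical with probability tending to one, so the cost constraint is met.

Those codes need $I(U;Y)>I(U;S)$. The case of equality is reached by time-sharing, for a vanishing fraction of time, with a $U'$ independent of $S$ such that $I(U';Y)>0$. Such a $U'$ exists unless $p(y|x,s)$ does not depend on $x$. In that event equality gives both $U\to S\to Y$ and $U\to Y\to S$. Hence $U\to G\to(S,Y)$ for a common function $G$ of $S$ and $Y$, and hashing $G^n$ achieves $H(G|Z)\ge I(U;Y)-I(U;Z)$.

\section{Main Results}

\subsection{Capacity Bounds}
Our first bound holds for every channel.

\begin{thm}\label{thm:ub}
The secret-key capacity satisfies $C\le\bar R$, where
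\begin{equation}\label{eq:ub}
\bar R=\max\ I(U;Y|W)-I(U;Z|W).
\end{equation}
The maximum is over admissible $(U,X)$ and functions $W$ of $U$ such that
\begin{align}
I(U;Y)-I(U;S)+I(X;Z|U,S)&\ge0,\label{eq:c1}\\
I(W;Y)-I(W;Z)+I(X;Z|S)&\ge0.\label{eq:c2}
\end{align}
It suffices to take $|\mathcal W|\le N+2$ and $|\mathcal U|\le(N+1)(N+2)$, where $N=|\mathcal X||\mathcal S|$.
\end{thm}

Condition \eqref{eq:c1} is the covering constraint of \eqref{eq:lb}, relaxed by what the eavesdropper could learn about the input if it knew both $U$ and the state. Condition \eqref{eq:c2} limits the gain from conditioning on $W$.

The objective in \eqref{eq:ub} equals $I(U;Y)-I(U;Z)-[I(W;Y)-I(W;Z)]$. For a less noisy receiver a constant $W$ is therefore optimal, and
\begin{equation}\label{eq:ubln}
\bar R=\max\{I(U;Y)-I(U;Z):\ \eqref{eq:c1}\text{ holds}\}.
\end{equation}
This differs from \eqref{eq:lb} only by the term $I(X;Z|U,S)$.

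\begin{prop}\label{prop:strict}
For every channel, $\bar R\le R^+$. If the receiver is strictly less noisy and $R^-<R^+$, then $\bar R<R^+$.
\end{prop}

So for a strictly less noisy receiver, $R^+$ is the capacity only when it coincides with $R^-$.

For degraded channels we have a family of bounds, indexed by an auxiliary receiver $J$.

\begin{thm}\label{thm:aux}
Let the channel be degraded. There is an input law $p(x|s)$ with $Eb\le\Gamma$ and the following property. For every finite channel $p(j|x,s)$ that is less noisy than $p(z|x,s)$, there are $p(u|x,s)$ and $p(v|x,s)$ such that
\begin{align}
C&\le I(U;Y)-I(U;Z),\label{eq:a1}\\
I(U;J)-I(U;Y)&\le I(V;J)-I(V;S).\label{eq:a2}
\end{align}
\end{thm}

The right side of \eqref{eq:a2} is a Gel'fand--Pinsker rate for the receiver $J$. Thus $J$ cannot learn much more about $U$ than the true receiver does, unless that rate is large. The input law does not depend on $J$, so $J$ may be chosen to suit it.

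\subsection{Tightness of the Lower Bound}
Let
\begin{equation*}
C_0=\max_{I(U;Y)\ge I(U;S)}I(U;Y),\qquad C_1=\max I(X,S;Y),
\end{equation*}
both over admissible pairs. These are the values of $R^-$ and $R^+$ when there is no eavesdropper. We call the covering constraint \emph{binding} if $C_0<C_1$.

\begin{thm}\label{thm:cap}
The secret-key capacity equals $R^-$ in each of the following cases.
\begin{enumerate}
\item[(a)] The eavesdropper's output depends only on the state, that is, $p(z|x,s)=p(z|s)$. The main channel is arbitrary.
\item[(b)] $Y=(Z,\tilde T)$, where $\tilde T$ equals $T=f(X,S)$ with probability $\alpha$ and is erased otherwise, independently of $(X,S,Z)$. The function $f$ and the channel $p(z|x,s)$ are arbitrary.
\item[(c)] All $p(y|x,s)$ are positive, $C_0<C_1$, and $\eta\le\eta_0$. Here $\eta_0>0$ depends only on $p_S$, $p(y|x,s)$, $b$ and $\Gamma$.
\end{enumerate}
\end{thm}

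Case (a) describes a private link whose state the eavesdropper can measure. No ordering between $Y$ and $Z$ is assumed.

Case (b) covers every channel in which $f(X,S)$ is read through erasure channels with erasure probabilities $\epsilon_r<\epsilon_e$. Indeed, with $\alpha=1-\epsilon_r/\epsilon_e$ the pair $(Z,\tilde T)$ is equivalent to the receiver's output. A memory with stuck cells \cite{heg}, read with erasures, is one example.

Case (c) needs no algebraic structure. It applies, for instance, when the eavesdropper sees each output symbol of the receiver, or a noisy version of it, with probability at most $\eta_0$ and sees an erasure otherwise.

In all three cases the second coding layer of \cite{bunin} cannot increase the key rate.

\subsection{Secret Keys from Binary Dirty Paper}
Let $S$ be a uniform bit, let $T=X\oplus S$, and impose $E[X]\le\Gamma$. Both terminals observe $T$ through noise. Let $C_r$ and $C_e$ be the Shannon capacities of the channels from $T$ to $Y$ and to $Z$. Define $\delta\in(0,\frac12)$ by $h(\delta)=\log2-C_r$.

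\begin{thm}\label{thm:bin}
Suppose that the two channels are either
\begin{enumerate}
\item[(a)] erasure channels with erasure probabilities $0<\epsilon_r<\epsilon_e\le1$, or
\item[(b)] binary symmetric channels with crossover probabilities $\frac15\le\delta_r<\delta_e\le\frac12$, so that $\delta=\delta_r$.
\end{enumerate}
Then, for every $\Gamma\ge0$,
\begin{equation}\label{eq:bin}
C=R^-=\min\{1,\Gamma/\delta\}\,(C_r-C_e).
\end{equation}
\end{thm}

Here $R^+=C_r-C_e$ for every $\Gamma$. For $0<\Gamma<\delta$ it exceeds the capacity by the factor $\delta/\Gamma$. The optimal scheme transmits only part of the time, as in binary information embedding \cite{bcw}. Some restriction on $\delta_r$ is necessary: Section~\ref{sec:small} shows that \eqref{eq:bin} fails for $\delta_r=0.1$, $\delta_e=\frac12$ and $0<\Gamma<\delta_r$.

\section{Upper Bounds with Noncausal Transmitter CSI}
Fix codes that achieve the rate $C$. By Fano's inequality, the secrecy condition and $I(K;S^n)\le H(K)$, after enlarging $\eps_n$ we have
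\begin{align}
\tfrac1n[I(K;Y^n)-I(K;Z^n)]&\ge C-\eps_n,\label{eq:f1}\\
\tfrac1n[I(K;Y^n)-I(K;S^n)]&\ge-\eps_n.\label{eq:f2}
\end{align}
Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Write $(X,S,Y,Z)=(X_Q,S_Q,Y_Q,Z_Q)$. Since the states are i.i.d., $S\sim p_S$ and
\begin{equation}\label{eq:marg}
H(Y)-H(S)\ge\tfrac1n[H(Y^n)-H(S^n)].
\end{equation}
We use Csisz\'ar's sum identity \cite{ck} in the form
\begin{multline}\label{eq:tel}
H(A^n|K)-H(Y^n|K)=\sum_{i=1}^n\big[H(A_i|K,Y^{i-1},A_{i+1}^n)\\
-H(Y_i|K,Y^{i-1},A_{i+1}^n)\big].
\end{multline}
It holds for arbitrary random variables, because the $i$th term equals $H(Y^{i-1},A_i^n|K)-H(Y^i,A_{i+1}^n|K)$.

\subsection{One Auxiliary Variable for Two Differences}
For $\theta\in[0,1]$, let $B_1,\dots,B_n$ be i.i.d.\ Bernoulli$(\theta)$ and independent of everything else. Let $\tilde S_i=S_i$ if $B_i=1$, and let $\tilde S_i$ be an erasure otherwise. Put
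\begin{equation*}
U_\theta=(Q,K,Y^{Q-1},Z_{Q+1}^n,\tilde S_{Q+1}^n).
\end{equation*}

\begin{lemma}\label{lem:two}
There is a $\theta\in[0,1]$ for which $U=U_\theta$ satisfies both
\begin{align}
H(Z|U)-H(Y|U)&\ge\tfrac1n[H(Z^n|K)-H(Y^n|K)],\label{eq:l1}\\
H(Z,S|U)-H(Y|U)&\ge\tfrac1n[H(Z^n,S^n|K)-H(Y^n|K)].\label{eq:l2}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $a_1(\theta)$ and $a_2(\theta)$ be the left side minus the right side of \eqref{eq:l1} and \eqref{eq:l2}. They are polynomials in $\theta$, since $U_\theta$ reveals which of $S_{Q+1},\dots,S_n$ are erased.

Apply \eqref{eq:tel} with $A_i=(Z_i,\tilde S_i)$. As $B_i$ is independent of the conditioning variables, the right side divided by $n$ equals
\begin{equation*}
h(\theta)+(1-\theta)H(Z|U_\theta)+\theta H(Z,S|U_\theta)-H(Y|U_\theta).
\end{equation*}
On the left side we use the chain-rule argument behind Shearer's inequality \cite{shearer}. For every index set $\mathcal A$,
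\begin{equation*}
H(S_{\mathcal A}|Z^n,K)\ge\sum_{i\in\mathcal A}H(S_i|S^{i-1},Z^n,K).
\end{equation*}
Averaging over $\mathcal A=\{i:B_i=1\}$ gives
\begin{equation*}
H(A^n|K)\ge nh(\theta)+H(Z^n|K)+\theta H(S^n|Z^n,K).
\end{equation*}
Combining the two sides,
\begin{equation*}
(1-\theta)a_1(\theta)+\theta a_2(\theta)\ge0\qquad(0\le\theta\le1).
\end{equation*}
Hence the closed sets $\{a_1\ge0\}$ and $\{a_2\ge0\}$ cover $[0,1]$. The first contains $0$ and the second contains $1$. Since $[0,1]$ is connected, they intersect.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:ub}}
Take $U$ from Lemma~\ref{lem:two} and let $W=(Q,Y^{Q-1},Z_{Q+1}^n)$, which is a function of $U$. The channel is memoryless, so $U\to(X,S)\to(Y,Z)$.

\subsubsection{The Rate}
Identity \eqref{eq:tel} without $K$ gives
\begin{equation}\label{eq:W}
H(Y|W)-H(Z|W)=\tfrac1n[H(Y^n)-H(Z^n)].
\end{equation}
Adding \eqref{eq:l1} and using \eqref{eq:f1}, we get
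\begin{equation*}
I(U;Y|W)-I(U;Z|W)\ge C-\eps_n.
\end{equation*}

\subsubsection{The Covering Constraint}
Conditioning on $X^n$ shows that
\begin{equation*}
H(Z^n,S^n|K)\ge H(S^n|K)+nH(Z|X,S).
\end{equation*}
Also $H(Z,S|U)-H(Z|X,S)=H(S|U)+I(X;Z|U,S)$. So \eqref{eq:l2} implies
\begin{multline*}
H(S|U)-H(Y|U)+I(X;Z|U,S)\\ \ge\tfrac1n[H(S^n|K)-H(Y^n|K)].
\end{multline*}
Adding \eqref{eq:marg} and using \eqref{eq:f2}, the left side of \eqref{eq:c1} is at least $-\eps_n$.

\subsubsection{The Constraint on $W$}
Since the $S_i$ are independent and $Q$ is independent of $S$,
\begin{equation*}
\tfrac1nI(S^n;Z^n)\ge I(S;Z|Q)\ge I(S;Z).
\end{equation*}
Also $H(Z^n|S^n)\ge nH(Z|X,S)$. Therefore
\begin{equation*}
\tfrac1nH(Z^n)\ge I(S;Z)+H(Z|X,S)=H(Z)-I(X;Z|S).
\end{equation*}
By \eqref{eq:W} and $H(Y^n)\le nH(Y)$,
\begin{equation*}
I(W;Y)-I(W;Z)\ge\tfrac1nH(Z^n)-H(Z)\ge-I(X;Z|S),
\end{equation*}
which is \eqref{eq:c2}.

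\subsubsection{Cardinality and Limit}
The objective and both constraints are determined by $p(x,s)$ and the three differences $H(Y|W)-H(Z|W)$, $H(Z|U)-H(Y|U)$ and $H(Z,S|U)-H(Y|U)$. The support lemma \cite[Appendix C]{egk} preserves all of these with $N+2$ values of $W$. For each value $w$, it then preserves $p(x,s|w)$ and the last two differences with $N+1$ values of $U$. The resulting laws lie in a compact set that does not depend on $n$. A limit point as $n\to\infty$ is admissible, satisfies \eqref{eq:c1} and \eqref{eq:c2}, and has objective at least $C$. \hfill\IEEEQED

\subsection{Proof of Proposition~\ref{prop:strict}}
For every channel with the given marginals,
\begin{equation*}
I(U;Y|W)-I(U;Z|W)\le I(U;Y|Z,W)\le I(X,S;Y|Z).
\end{equation*}
Hence $\bar R\le R^+$.

Now let $\eta<1$ and let $U$ attain \eqref{eq:ubln}. Then
\begin{align*}
\bar R&=I(X,S;Y)-I(X,S;Z)\\
&\qquad-[I(X,S;Y|U)-I(X,S;Z|U)]\\
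&\le R^+-(1-\eta)I(X,S;Y|U).
\end{align*}
If $\bar R=R^+$, then $I(X,S;Y|U)=0$, and so $I(X;Z|U,S)\le I(X,S;Z|U)=0$. Then $U$ is feasible in \eqref{eq:lb}, and $R^-=R^+$. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:aux}}
We may assume $(X,S)\to Y\to Z$. Pass to a subsequence of codes along which the law of $(X_Q,S_Q)$ converges. Its limit defines $p(x|s)$, which does not depend on $J$.

Given $p(j|x,s)$, generate $J^n$ from $(X^n,S^n)$ with fresh randomness. Let $J=J_Q$ and
\begin{equation*}
U=(Q,K,Y^{Q-1},J_{Q+1}^n),\quad V=(Q,K,S^{Q-1},J_{Q+1}^n).
\end{equation*}
Each is independent of $(Y,Z,J)$ given $(X,S)$. Two applications of \eqref{eq:tel} give
\begin{align*}
\tfrac1n[H(J^n|K)-H(Y^n|K)]&=H(J|U)-H(Y|U),\\
\tfrac1n[H(J^n|K)-H(S^n|K)]&=H(J|V)-H(S|V).
\end{align*}
Subtract the second from the first, add \eqref{eq:marg} and use \eqref{eq:f2}. This gives
\begin{equation*}
I(U;Y)-I(U;J)+I(V;J)-I(V;S)\ge-\eps_n.
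\end{equation*}

For the rate, apply \eqref{eq:tel} to $Z^n$ with and without $K$. By degradedness,
\begin{align*}
I(K;Y^n)-I(K;Z^n)&=\sum_iI(K;Y_i|Z_i,Y^{i-1},Z_{i+1}^n)\\
&\le\sum_iI(K,Y^{i-1},Z_{i+1}^n;Y_i|Z_i).
\end{align*}
In the $i$th term we replace $Z_k$ by $J_k$ for $k>i$, one index at a time, as in \cite{nw}. Let $D$ consist of $K$, $Y^{i-1}$, $Z_i$ and the symbols currently in the positions after $i$ other than $k$. Then $(D,Y_i)\to(X_k,S_k)\to(Z_k,J_k)$. Since $J$ is less noisy than $Z$, we have $I(Y_i;Z_k|D)\le I(Y_i;J_k|D)$, so no replacement decreases the term. With \eqref{eq:f1},
\begin{align*}
C-\eps_n&\le\frac1n\sum_iI(K,Y^{i-1},J_{i+1}^n;Y_i|Z_i)\\
&\le I(U;Y|Z)=I(U;Y)-I(U;Z).
\end{align*}
Bound the alphabets of $U$ and $V$ separately by the support lemma, keeping $p(x,s)$ fixed, and pass to a further subsequence. The limit satisfies \eqref{eq:a1} and \eqref{eq:a2}. \hfill\IEEEQED

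\section{Tightness of the Lower Bound}
We prove Theorem~\ref{thm:cap}. By Proposition~\ref{prop:known} it suffices to show $C\le R^-$.

\subsection{Proof of Theorem~\ref{thm:cap}(a)}
Here $I(X;Z|U,S)=I(X;Z|S)=0$. So \eqref{eq:c1} is the constraint in \eqref{eq:lb}, and \eqref{eq:c2} reads $I(W;Y)\ge I(W;Z)$. The objective in \eqref{eq:ub} is then at most $I(U;Y)-I(U;Z)$. Thus $C\le\bar R\le R^-$. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:cap}(b)}
We may assume $C>0$, and hence $\alpha>0$. The channel is degraded. Fix the law $p(x|s)$ of Theorem~\ref{thm:aux}. For $U\to(X,S)\to Z$ put
\begin{equation*}
\chi(U)=I(U;T|Z),\qquad \xi(U)=I(U;S)-I(U;Z).
\end{equation*}
The objective in \eqref{eq:lb} is $\alpha\chi(U)$, and the constraint is $\xi(U)\le\alpha\chi(U)$.

For $\beta\in[\alpha,1]$, let $J$ be defined like $Y$, with $\beta$ in place of $\alpha$. It is less noisy than $Z$, and $I(U;J)=I(U;Z)+\beta\chi(U)$. Put $r=C/\alpha$. Theorem~\ref{thm:aux} gives a $U$ with $r\le\chi(U)\le H(T|Z)$, and so
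\begin{equation}\label{eq:er}
(\beta-\alpha)r\le\max_V\,[\beta\chi(V)-\xi(V)]\qquad(\alpha\le\beta\le1).
\end{equation}

The set of pairs $(\chi(V),\xi(V))$ is compact by the support lemma, and convex by time-sharing. Hence
\begin{equation*}
\phi(t)=\min\{\xi(V):\chi(V)=t\},\qquad 0\le t\le H(T|Z),
\end{equation*}
is convex, and $\phi(0)\le0$. For any $V$, the variable $V'=(V,T)$ has $\chi(V')=H(T|Z)$ and
\begin{equation*}
\xi(V')-\xi(V)=H(T|V,Z)-H(T|V,S)\le\chi(V')-\chi(V).
\end{equation*}
So the convex function $\phi(t)-t$ is minimized at the right endpoint, and is therefore nonincreasing.

Let $\beta$ be the left derivative of $\phi$ at $r$. It is a subgradient, and $\beta\le1$. If $\beta\le\alpha$, then $\phi(r)\le\phi(0)+\beta r\le\alpha r$. If $\beta>\alpha$, the right side of \eqref{eq:er} equals $\beta r-\phi(r)$, and again $\phi(r)\le\alpha r$. A variable attaining $\phi(r)$ is thus feasible in \eqref{eq:lb}, and its rate is $\alpha r=C$. \hfill\IEEEQED

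\subsection{Proof of Theorem~\ref{thm:cap}(c)}
We show that for small $\eta$, every maximizer in \eqref{eq:ubln} has $I(X;Z|U,S)=0$. It is then feasible in \eqref{eq:lb}, so that $\bar R\le R^-$. Assume $\eta\le1$ throughout, and put
\begin{equation*}
\omega=\min_{y,x,s}p(y|x,s),\qquad d=C_1-C_0>0.
\end{equation*}

\subsubsection{A Multiplier Bounded Away from Zero}
Let $r(U)=I(U;Y)-I(U;Z)$, and let $g(U)$ be the left side of \eqref{eq:c1}. Time-share two admissible pairs, and include the time-sharing variable $Q'$ in $U$. Then $r$ exceeds its average by $I(Q';Y)-I(Q';Z)\ge0$, and $g$ exceeds its average by $I(Q';Y)\ge0$. So the points dominated by some admissible $(r,g)$ form a convex set.

This set misses the open quadrant $\{r>\bar R,\ g>0\}$. Hence there is a $\lambda\in[0,1]$ such that every admissible pair satisfies
\begin{equation}\label{eq:lag}
\mathcal L(U):=(1-\lambda)r(U)+\lambda g(U)\le(1-\lambda)\bar R.
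\end{equation}
Every maximizer in \eqref{eq:ubln} attains equality, and so maximizes $\mathcal L$.

Since $I(X;Z|U,S)\le\eta\log|\mathcal Y|$,
\begin{equation*}
\bar R\le\max\{I(U;Y):I(U;Y)-I(U;S)\ge-\eta\log|\mathcal Y|\}.
\end{equation*}
The right side involves the eavesdropper only through $\eta$. By the support lemma and compactness, it tends to $C_0$ as $\eta\to0$. Choose $\eta_1\in(0,1]$ such that $(1-\eta)C_1-\bar R\ge d/2$ whenever $\eta\le\eta_1$.

Now take $U=(X,S)$, with the input law that attains $C_1$. It has $r\ge(1-\eta)C_1$ and $g\ge-H(S)$. For $\eta\le\eta_1$, inequality \eqref{eq:lag} gives $(1-\lambda)d/2\le\lambda H(S)$, that is,
\begin{equation*}
\lambda\ge\lambda_0:=\frac{d}{d+2H(S)}.
\end{equation*}

\subsubsection{Every State Keeps Positive Posterior Probability}
Let $U$ maximize $\mathcal L$, and discard its values of probability zero. With $p(x,s)$ held fixed, $\mathcal L$ equals a constant plus
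\begin{equation*}
-H(Y|U)+(1-\lambda)H(Z|U)+\lambda H(S,Z|U).
\end{equation*}
Fix $u$ and $s$. Choose $u'$ with $p(s|u')\ge p_S(s)$, and $x$ with $p(x,s|u')>0$. Move a small mass from $(u',x,s)$ to $(u,x,s)$; this leaves $p(x,s)$ unchanged. The one-sided derivative of $\mathcal L$ is $\Lambda(u)-\Lambda(u')$, where
\begin{multline*}
\Lambda(u)=-D(p_{Y|x,s}\|p_{Y|u})+(1-\lambda)D(p_{Z|x,s}\|p_{Z|u})\\
+\lambda D(p_{Z|x,s}\|p_{Z|u,s})-\lambda\log p(s|u),
\end{multline*}
and $\Lambda(u)=+\infty$ if $p(s|u)=0$.

Any two output laws of the main channel are within divergence $\log(1/\omega)$ of each other. The same holds for the eavesdropper, because a less noisy channel has the larger divergence between the outputs of any two input laws \cite{km}. So the three divergence terms have a sum in $[-\log\frac1\omega,\log\frac1\omega]$. Optimality requires $\Lambda(u)\le\Lambda(u')$. Therefore
\begin{equation}\label{eq:post}
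p(s|u)\ge p_S(s)\,\omega^{2/\lambda}\ge\gamma:=\omega^{2/\lambda_0}\min_{s'}p_S(s').
\end{equation}

\subsubsection{A Random Input Is Not Optimal}
Set $\eta_0=\min\{\eta_1,\omega\gamma/4\}$ and let $\eta\le\eta_0$. Suppose that $I(X;Z|u,s)>0$ for some $u$ and $s$. Write $\pi=p(s|u)$.

We refine $U$ by a variable $A$, which is constant when $U\ne u$. Given $U=u$, let $A$ have law $p(x|u,s)$ and be independent of $S$. Put $X=A$ if $S=s$. In the other states draw $X$ as before, independently of $A$. The law of $(U,X,S)$ is unchanged.

Replacing $U$ by $(U,A)$ changes $\mathcal L$ by $p(u)$ times
\begin{multline}\label{eq:gain}
I(A;Y|u)-(1-\lambda)I(A;Z|u)-\lambda\pi I(X;Z|u,s)\\
\ge(1-\eta)I(A;Y|u)-\eta\pi I(X;Y|u,s).
\end{multline}
Let
\begin{equation*}
\Theta=\sum_xp(x|u,s)\,\|p_{Y|x,s}-p_{Y|u,s}\|_1^2 .
\end{equation*}
It is positive, since $I(X;Y|u,s)\ge I(X;Z|u,s)>0$. We have
\begin{equation*}
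p_{Y|u,A=x}-p_{Y|u}=\pi\,(p_{Y|x,s}-p_{Y|u,s}),
\end{equation*}
so Pinsker's inequality gives $I(A;Y|u)\ge\pi^2\Theta/2$. Bounding divergence by $\chi^2$-divergence gives $I(X;Y|u,s)\le\Theta/\omega$. By \eqref{eq:post} and $\eta\le\omega\gamma/4\le\frac14$, the right side of \eqref{eq:gain} is at least
\begin{equation*}
\pi\Theta\Big[\frac{(1-\eta)\gamma}{2}-\frac\eta\omega\Big]\ge\frac{\pi\Theta\gamma}{8}>0.
\end{equation*}
This contradicts the optimality of $U$. Hence $I(X;Z|U,S)=0$. \hfill\IEEEQED

\section{Binary Case}

\subsection{Achievability and Preliminaries}
With probability $\min\{1,\Gamma/\delta\}$, draw $X\sim\text{Bernoulli}(\delta)$ independently of $S$ and set $U=T$. Otherwise set $X=0$ and let $U$ be a third symbol. Then $E[X]\le\Gamma$ and
\begin{equation*}
I(U;Y)=\min\{1,\Gamma/\delta\}\,C_r=I(U;S).
\end{equation*}
The resulting rate in \eqref{eq:lb} is \eqref{eq:bin}.

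Both channels of Theorem~\ref{thm:bin} are degraded. The difference $I(T;Y)-I(T;Z)$ is therefore concave in the law of $T$, and by symmetry it is largest for uniform $T$. So $C\le R^+=C_r-C_e$. It remains to prove $C\le(\Gamma/\delta)(C_r-C_e)$.

For $|t|\le1$ define
\begin{equation*}
\psi(t)=\log2-h\Big(\frac{1-t}2\Big)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}.
\end{equation*}
Then $\psi'(t)=\artanh t$ and $\psi''(t)=1/(1-t^2)$. Put $\rho=1-2\delta$ and $\kappa=\psi'(\rho)$, so that $C_r=\psi(\rho)$. Let
\begin{equation*}
\Psi(t)=\begin{cases}\psi(t),&|t|\le\rho,\\ \psi(\rho)+\kappa(|t|-\rho),&|t|>\rho.\end{cases}
\end{equation*}
The function $\Psi$ is $\kappa$-Lipschitz and lies below $\psi$. Its value at $1$ is
\begin{equation}\label{eq:ell}
\ell:=\Psi(1)=\psi(\rho)+2\delta\kappa=\log(1+\rho).
\end{equation}
Define $\tau\in(\rho,1)$ by $\psi(\tau)=\ell$. Then
\begin{equation}\label{eq:below}
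\frac{\ell}{\log2}\,\psi(t)\le\Psi(t),\qquad \psi(\tau t)\le\Psi(t).
\end{equation}
Both are clear for $|t|\le\rho$. On $[\rho,1]$ the left sides are convex, $\Psi$ is affine, and equality holds at $t=1$.

For an auxiliary variable $U$, let $m_U=E[(-1)^T|U]$ and $s_U=E[(-1)^S|U]$. Then $I(U;S)=E\psi(s_U)$ and $|m_U-s_U|\le2E[X|U]$. Hence every admissible $U$ satisfies
\begin{equation}\label{eq:lip}
E\,\Psi(m_U)\le I(U;S)+2\kappa\Gamma.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:bin}(a)}
By Theorem~\ref{thm:cap}(b), $C=R^-$. Let $U$ be feasible in \eqref{eq:lb}. Then
\begin{equation*}
I(U;S)\le I(U;Y)=\frac{\psi(\rho)}{\log2}\,I(U;T).
\end{equation*}
Also $I(U;T)\le E\psi(m_U)$. So \eqref{eq:below} and \eqref{eq:lip} give
\begin{equation*}
\frac{\ell-\psi(\rho)}{\log2}\,I(U;T)\le2\kappa\Gamma.
\end{equation*}
By \eqref{eq:ell}, $I(U;T)\le(\Gamma/\delta)\log2$. The rate is $(\epsilon_e-\epsilon_r)I(U;T)$, which is at most $(\Gamma/\delta)(C_r-C_e)$. \hfill\IEEEQED

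\subsection{Proof of Theorem~\ref{thm:bin}(b)}
Now $0<\rho\le3/5$. Put $\sigma=1-2\delta_e\in[0,\rho)$ and $v=\rho(1+\rho)/2$. Let $e(t)=t\psi'(t)/\psi(t)$ for $0<t<1$. The function $u\mapsto\psi(\exp u)$ is a sum of exponentials with positive coefficients, so it is log-convex. Hence $e(t)$ is nondecreasing, and $e(t)\ge e(0^+)=2$.

\begin{lemma}\label{lem:scalar}
For $0<\rho\le3/5$ we have $v\tau^2\ge\rho^2$, and for $|t|\le1$,
\begin{equation*}
\Delta(t):=v\psi(\tau t)+(1-v)\Psi(t)-\frac{\ell}{\psi(\rho)}\,\psi(\rho t)\ge0.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
\emph{The bound on $\tau$.} The coefficient of $t^{2k}$ in $-\log(1-t^2/2)-\psi(t)$ is
\begin{equation*}
c_k=\frac1{k2^k}-\frac1{2k(2k-1)}.
\end{equation*}
It is nonnegative for $k\le3$ and negative for $k\ge4$, and $\sum_kc_k=\log2-\log2=0$. So $\sum_kc_kt^{2k}\ge t^6\sum_kc_k=0$ on $[0,1]$. At $t^2=2\rho/(1+\rho)$ this says $\psi(t)\le\ell$. Hence $\tau^2\ge2\rho/(1+\rho)$, which is $v\tau^2\ge\rho^2$.

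\emph{The range $0\le t\le\rho$.} Put $c=\ell/\psi(\rho)$. Here $\Delta$ is a power series, and its coefficient of $t^{2k}$ has the sign of
\begin{equation*}
v(\tau/\rho)^{2k}+(1-v)\rho^{-2k}-c.
\end{equation*}
This increases with $k$, so it suffices to check $k=1$. Since $v\tau^2\ge\rho^2$, it is enough that $c\rho^2\le1-\rho(1-\rho)/2$. Keeping three terms of the series for $\psi(\rho)$, this follows from $F(\rho)\ge0$, where
\begin{equation*}
F(\rho)=\Big(1-\frac{\rho(1-\rho)}2\Big)\Big(1+\frac{\rho^2}6+\frac{\rho^4}{15}\Big)-2\log(1+\rho).
\end{equation*}
On $[0,0.6]$ we have $F'\le0.11+0.26-1.25<0$. Also $F(0.6)=0.9404032-2\log1.6>0$, because $\log1.6<0.4701$. So $F>0$ on this interval.

\emph{The range $\rho\le t\le1$.} Here
\begin{equation*}
\Delta''(t)=\frac{v\tau^2}{1-\tau^2t^2}-\frac{c\rho^2}{1-\rho^2t^2}.
\end{equation*}
The ratio of the first term to the second increases with $t$. So, for some $t_0\in[\rho,1]$, $\Delta$ is concave on $[\rho,t_0]$ and convex on $[t_0,1]$. We know that $\Delta(\rho)\ge0$ and $\Delta(1)=0$. If $\Delta'(1)\le0$, then $\Delta\ge0$ on $[t_0,1]$ by convexity, and then on $[\rho,t_0]$ by concavity.

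It remains to bound
\begin{equation*}
\Delta'(1)/\ell=v\,e(\tau)+(1-v)\kappa/\ell-e(\rho).
\end{equation*}
Since $\psi(0.9)>0.49>\ell$, we have $e(\tau)\le e(0.9)<2.7$. The ratio $\kappa/\ell=\artanh\rho/\log(1+\rho)$ increases with $\rho$, because the numerator is convex, the denominator is concave and both vanish at $0$. So $\kappa/\ell\le\log2/\log1.6<1.5$, and
\begin{equation*}
\Delta'(1)/\ell\le1.5+1.2v-e(\rho).
\end{equation*}
For $\rho\le\frac12$, we have $1.5+1.2v\le1.95$ and $e(\rho)\ge2$. For $\frac12\le\rho\le\frac35$, we have $1.5+1.2v\le2.076$ and $e(\rho)\ge e(\frac12)>2.09$. In both cases $\Delta'(1)<0$. As $\Delta$ is even, the proof is complete.
\end{IEEEproof}

\subsubsection{The Auxiliary Receiver}
Let $Y'$ be the output of a binary symmetric channel with input $T$ and crossover probability $(1-\tau)/2$. Let $J$ reveal $Y'$ with probability $v$ and $S$ otherwise, together with a flag that says which. Then
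\begin{equation*}
I(U;J)=vI(U;Y')+(1-v)I(U;S).
\end{equation*}
Since $v\tau^2\ge\sigma^2$ and $\tau>\sigma$, the function $v\psi(\tau t)-\psi(\sigma t)$ is convex. Jensen's inequality gives $vI(U;Y')\ge I(U;Z)$ for every law of $(U,X,S)$. So $J$ is less noisy than $Z$.

\subsubsection{The Constraint}
Take $U$ and $V$ from Theorem~\ref{thm:aux}, and let $\bar m=E[(-1)^T]$. By \eqref{eq:below} and \eqref{eq:lip} applied to $V$,
\begin{align*}
I(V;J)-I(V;S)&=v\,[E\psi(\tau m_V)-\psi(\tau\bar m)-I(V;S)]\\
&\le v\,[2\kappa\Gamma-\psi(\tau\bar m)].
\end{align*}
By \eqref{eq:lip} applied to $U$, and $I(U;Y)\le E\psi(\rho m_U)$,
\begin{multline*}
I(U;J)-I(U;Y)\ge v\,[E\psi(\tau m_U)-\psi(\tau\bar m)]\\
+(1-v)[E\Psi(m_U)-2\kappa\Gamma]-E\psi(\rho m_U).
\end{multline*}
Substituting both into \eqref{eq:a2},
\begin{equation*}
E[v\psi(\tau m_U)+(1-v)\Psi(m_U)-\psi(\rho m_U)]\le2\kappa\Gamma.
\end{equation*}
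By Lemma~\ref{lem:scalar} and \eqref{eq:ell}, the left side is at least $2\delta\kappa\,E\psi(\rho m_U)/\psi(\rho)$. Therefore
\begin{equation}\label{eq:frac}
E\psi(\rho m_U)/\psi(\rho)\le\Gamma/\delta.
\end{equation}

\subsubsection{The Rate}
Since $e$ is nondecreasing, $\psi(at)/\psi(a)$ is nonincreasing in $a\in(0,1)$ for each $|t|\le1$. So $\psi(\sigma t)\ge\psi(\sigma)\psi(\rho t)/\psi(\rho)$, which is also true for $\sigma=0$. By \eqref{eq:a1}, $\psi(\rho\bar m)\ge\psi(\sigma\bar m)$ and \eqref{eq:frac},
\begin{align*}
C&\le E[\psi(\rho m_U)-\psi(\sigma m_U)]\\
&\le[\psi(\rho)-\psi(\sigma)]\,\frac{E\psi(\rho m_U)}{\psi(\rho)}\le\frac\Gamma\delta\,(C_r-C_e).
\end{align*}
This completes the proof of Theorem~\ref{thm:bin}. \hfill\IEEEQED

\subsection{Smaller Crossover Probabilities}\label{sec:small}
Let $0<\Gamma<\delta=\delta_r$, and modify the scheme that achieves \eqref{eq:bin}. When the sender is idle, let $U$ be a bit with correlation $t$ to $S$, labelled so that it is distinct from the active values. When the sender is active, raise the input weight slightly above $\delta$, by just enough to restore $I(U;Y)=I(U;S)$. Shorten the active fraction so that the cost stays $\Gamma$. As $t\to0$, the rate changes by
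\begin{equation*}
\Big(1-\frac\Gamma\delta\Big)\frac{t^2}2\Big[\rho^2-\sigma^2-\frac{(1-\rho^2)(C_r-C_e)}{2\delta\kappa}\Big]+o(t^2).
\end{equation*}
For $\delta_r=0.1$ and $\delta_e=\frac12$ the bracket exceeds $0.03$. So the capacity is then larger than \eqref{eq:bin}.

The identity $C=R^-$ still holds for every $0<\delta_r<\frac12$ and $\Gamma<\delta_r$, provided that $\delta_e$ is close enough to $\frac12$. This follows from Theorem~\ref{thm:cap}(c), because $\eta\le\sigma/\rho$ and the constraint is binding. To see the latter, note that $I(U;Y)=C_1=C_r$ forces $T$ to be a function of $U$, and then $I(U;S)\ge\log2-h(\Gamma)>C_r$.

\section{Conclusions}
We gave an upper bound on the secret-key capacity that accounts for the cost of covering the state. It holds for every finite channel and never exceeds the bound of \cite{kdw}. Together with an auxiliary-receiver bound for degraded channels, it shows that the one-layer rate of \cite{kdw} is the capacity in the three cases of Theorem~\ref{thm:cap}, and gives the closed form of Theorem~\ref{thm:bin}.

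Two questions are left open here. The first is the capacity of the binary symmetric dirty-paper channel when $\delta_r<\frac15$, $\Gamma<\delta_r$ and the eavesdropper is not weak. The second is to find which other channels allow the term $I(X;Z|U,S)$ to be removed from \eqref{eq:c1}.

\end{document}
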